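\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\P{{\rm P}}
\def\Psucc{{\rm P}_{\rm succ}}
\def\Err{{\rm Err}}
\def\fr{{\rm fr}}
\def\pl{{\rm pl}}
\def\opt{{\rm opt}}
\def\Poisson{{\rm Poisson}}
\def\Binom{{\rm Binom}}
\def\Ball{{\sf B}}
\def\cC{{\cal C}}
\def\cA{{\cal A}}
\def\hS{\widehat{S}}
\def\de{{\rm d}}
\def\eps{\varepsilon}

\title{The Threshold for Finding One Community at Finite Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a random graph on $N$ vertices with background degree $b$, in
which a hidden set of about $\kappa N$ vertices has additional internal
degree $c$. Montanari showed that local algorithms fail to find the set if
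$\lambda=c^2/b$ is below $1/e$, and succeed if $\lambda>1/e$, provided that
$b\to\infty$ and then $\kappa\to0$.

We remove the large-degree limit. $(i)$ For every fixed $b>0$, we prove that
local algorithms have a sharp threshold $\lambda_*(b)$ as $\kappa\to0$, and
characterize it by a moment criterion. At and below the threshold they do no
better than returning the empty set. Above it, belief propagation attains the
smallest error of \emph{any} estimator, and we compute this error. The same
holds for sublinear sets, down to polylogarithmic size.
$(ii)$ We prove that $\lambda_*(b)=1/e$, with no finite-degree correction,
exactly when $b$ is at least a constant $b_2\in[256/e^3,e^5]$. For smaller
$b$ the threshold is strictly larger. It coincides with the
information-theoretic threshold $c=1$ exactly when $b$ is at most a constant
$b_1\in[4/e,e)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

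A basic model for a small community in a large network is an Erd\H os--R\'enyi
graph of average degree $\deg_{\rm out}=b$, with extra edges inside a hidden
set $S$ of relative size $\kappa$. These raise the average degree of its
members to $\deg_{\rm in}=b+c$. The natural signal-to-noise ratio is
\[
\lambda=\frac{(\deg_{\rm in}-\deg_{\rm out})^2}{\deg_{\rm out}}=\frac{c^2}{b}\,.
\]
Montanari \cite[Theorem 1]{Mon15} studied local algorithms, which classify
each vertex from a neighborhood of bounded radius. He proved that their
success probability is bounded away from one for $\lambda<1/e$. For
$\lambda>1/e$ he proved that it tends to one if first $N\to\infty$, then
$b\to\infty$, and then $\kappa\to0$. Hajek, Wu and Xu \cite{HWX18}
strengthened both statements by counting errors relative to $|S|$, and the
same constant has since been established for low-degree polynomials
\cite{SW25,FS26}.

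In all of these works the positive results require a diverging degree. This
is unavoidable if the error is required to vanish. It leaves open where the
phase transition lies in a graph of given average degree, whether it is
sharp, and how accurately $S$ can be found above it.

\subsection{Contributions}

We answer these questions for every $b>0$, in the limit of a small community.
We measure an estimate $\hS$ by $\E|\hS\triangle S|/(\kappa N)$, so that the
empty set has error one. Theorem \ref{thm:Main} gives a threshold
$\lambda_*(b)$ with the following properties.
\begin{itemize}
\item For $\lambda\le\lambda_*(b)$, the best error of a local algorithm tends
to one.
\item For $\lambda>\lambda_*(b)$, the error of belief propagation tends to an
explicit constant less than one. No estimator does better, whatever its
running time.
\end{itemize}
Theorem \ref{thm:Curve} shows that the threshold has three regimes:
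\begin{align}
\lambda_*(b)\;\begin{cases}
=1/b & \mbox{for } b\le b_1,\\
>\max(1/b,1/e) & \mbox{for } b_1<b<b_2,\\
=1/e & \mbox{for } b\ge b_2,
\end{cases}
\qquad\quad \frac4e\le b_1<e,\qquad \frac{256}{e^3}\le b_2\le e^5.
\label{eq:Regimes}
\end{align}
Thus the condition $\deg_{\rm in}-\deg_{\rm out}>\sqrt{\deg_{\rm out}/e}$ is
exact for every degree $b\ge149$. For such degrees the limiting error drops
from $1$ to less than $0.006$ as the threshold is crossed. For $b\le12$, the
same condition is not sufficient.

The large-degree result of \cite{Mon15} follows, now with the limits
$b\to\infty$ and $\kappa\to0$ taken at arbitrary relative speed (Corollary
\ref{coro:Uniform}). Finally, Theorem \ref{thm:Sublinear} treats all sizes
$(\log N)^C\le\kappa N=o(N)$, and attains the optimal error with
$O(N\log\log N)$ operations.

\subsection{Paper outline}

Section \ref{sec:Model} defines the model. Section \ref{sec:Cavity}
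introduces the cavity recursion and the criterion that defines
$\lambda_*(b)$. Section \ref{sec:Results} states the results for the graph,
and Section \ref{sec:Related} compares them with earlier work. All proofs are
in the appendices.

\subsubsection*{Notations}

We write $q=q(c)$ for the smallest positive root of $q=e^{-c(1-q)}$, and set
$\zeta=1-q$. These are the extinction and survival probabilities of a
$\Poisson(c)$ branching process. Recall that $q=1$ for $c\le1$, while $q<1$
and $cq<1$ for $c>1$. The letter $C$ denotes constants depending only on
$b,c$, which may change from line to line.

\section{Model definition}\label{sec:Model}

Fix $b,c>0$ and $\kappa\in(0,1/2]$, and set\footnote{The parameter called
$\lambda$ in \cite{Mon15,HWX18} is our $\lambda/(1-\kappa)$.}
\[
a=b+\frac c\kappa,\qquad \theta=\frac cb,\qquad\lambda=\frac{c^2}b,\qquad
R=\frac{1-\kappa}{\kappa}\,.
\]
Let $x_1,\dots,x_N$ be i.i.d.\ Bernoulli$(\kappa)$ labels, and
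$S=\{i:x_i=1\}$. Given the labels, the edges of $G$ are independent. A pair
inside $S$ is joined with probability $a/N$, and any other pair with
probability $b/N$. The parameters are known.

An estimator $T$ assigns a value $T_i(G)\in\{0,1\}$ to each vertex, and so
defines $\hS=\{i:T_i(G)=1\}$. With $i$ a uniformly random vertex, let
\begin{align*}
\Err^{(N)}(T)&=\frac1\kappa\,\prob(T_i(G)\ne x_i)
=\frac{\E|\hS\triangle S|}{\kappa N}\,,\\
\Psucc^{(N)}(T)&=\prob(T_i(G)=1\,|\,x_i=1)+\prob(T_i(G)=0\,|\,x_i=0)-1\,.
\end{align*}
These are the metrics of \cite{HWX18} and \cite{Mon15}, respectively. Since
$R\ge1$, we have $1-\Psucc^{(N)}(T)\le\Err^{(N)}(T)$.

Let $\Ball_t(G,i)$ be the rooted subgraph induced by the vertices within
distance $t$ of $i$. An estimator is \emph{$t$-local} if $T_i(G)$ is a
function of the isomorphism class of $\Ball_t(G,i)$. It is \emph{local} if
it is $t$-local for some fixed $t$.

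\section{Phase transition of the cavity recursion}\label{sec:Cavity}

\subsection{Cavity equations}

Neighborhoods in $G$ are described by the following labeled tree. Every
vertex has $\Poisson(b)$ \emph{background} children, with i.i.d.\
Bernoulli$(\kappa)$ labels. A vertex of label $1$ has in addition
$\Poisson(c)$ \emph{planted} children, of label $1$. This definition also
makes sense for $\kappa=0$.

Let $\P_y$ and $\E_y$ denote probability and expectation given that the root
has label $y$, and let $\pi=(1-\kappa)\P_0+\kappa\P_1$. The \emph{free}
observation of depth $t$ consists of the first $t$ generations, without
labels. Restricting the measures to this observation, put
$L_t=\de\P_1/\de\P_0$ and $M_t=\de\P_1/\de\pi$. The subtrees at the children
of the root form a Poisson process, of intensity $b\pi$ under $\P_0$ and
$b\pi+c\P_1$ under $\P_1$. Hence $L_0=1$ and
\begin{align}
L_{t+1}=e^{-c}\prod_{j}\big(1+\theta M_{t,j}\big),\qquad
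M_t=\frac{L_t}{1-\kappa+\kappa L_t}\,,\label{eq:Cavity}
\end{align}
where $j$ runs over the children of the root. These are the cavity equations
of \cite{Mon15} in multiplicative form. The posterior probability that the
root has label $1$ is $\kappa M_t$.

For $\kappa>0$, the \emph{plus} observation also reveals the labels of
generation $t$. Its likelihood ratios $L_t^+$, $t\ge1$, obey the same
recursion, started from $M_0^+=x_{\rm root}/\kappa$. The optimal values of
our two metrics for the free observation are
\begin{align}
\Err(t;\fr)=\E_0\min(L_t,R),\qquad \Psucc(t;\fr)=1-\E_0\min(L_t,1).
\label{eq:TreeRisk}
\end{align}
They are attained by thresholding $L_t$ at $R$ and at $1$, respectively. We
define $\Err(t;\pl)$ and $\Psucc(t;\pl)$ in the same way from $L_t^+$.

Our first tool compares different parameters. It is best stated in the
coordinates $(\kappa,c,\lambda)$, with $b=c^2/\lambda$. Let $\cC$ be the set
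of $f\in C^2[0,\infty)$ such that $f''$ is nonnegative and nonincreasing.

\begin{lemma}\label{lemma:Compare}
Let $L_t$ and $L_t'$ be the free likelihood ratios for $(\kappa,c,\lambda)$
and $(\kappa',c',\lambda')$, each under its own measure $\P_0$, where
$0\le\kappa\le\kappa'$. Then $\E_0f(L'_t)\le\E_0f(L_t)$ for all $t$ in each
of the following cases:
\begin{itemize}
\item[$(i)$] $c'\le c$, $\lambda'\le\lambda$, and $f\in\cC$;
\item[$(ii)$] $c'=c$, $\lambda'=\lambda$, and $f$ is convex and Lipschitz.
\end{itemize}
\end{lemma}

\subsection{Small-set asymptotics}

Write $Z_t$ for $L_t$ at $\kappa=0$, under $\P_0$. It is defined on a
$\Poisson(b)$ Galton--Watson tree by
\begin{align}
Z_0=1,\qquad Z_{t+1}=e^{-c}\prod_j(1+\theta Z_{t,j}).\label{eq:Z}
\end{align}
As a sequence of likelihood ratios, $Z_t$ is a positive martingale. Let $Z$
be its almost sure limit. The phase transition will turn out to be the loss
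of mass in this limit. For $s\ge1$ define
\begin{align}
u_t(s)=b\theta^s\,\E Z_t^s=c^{2-s}\lambda^{s-1}\,\E Z_t^s,\qquad
u(s)=\sup_tu_t(s),\qquad \Gamma(b,c)=\min_{1\le s\le2}u(s).\label{eq:Gamma}
\end{align}
The $u_t$ are continuous and convex in $s$, and nondecreasing in $t$. Thus
$u$ is convex and lower semicontinuous, possibly infinite, and the minimum is
attained.

\begin{proposition}\label{propo:Criterion}
For each $b>0$, the function $c\mapsto\Gamma(b,c)$ is strictly increasing,
and $\Gamma(b,c)=1$ has a unique solution $c_*(b)$. If $c\le c_*(b)$ then
$\E Z=1$. If $c>c_*(b)$ then $\E Z=q<1$.
\end{proposition}

We define the threshold by
\[
\lambda_*(b)=c_*(b)^2/b\,.
\]
The two endpoints of the minimization in (\ref{eq:Gamma}) are familiar. The
condition $u(1)\le1$ reads $c\le1$, and says that the community does not
percolate. The condition $u(2)\le1$ reads $\lambda\le1/e$, and is the second
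moment bound of \cite{Mon15}. By the proposition, these two obstructions and
the fractional moments between them are the only ones.

The next lemma connects $Z$ with positive $\kappa$.

\begin{lemma}\label{lemma:Weak}
Fix $b,c$ and work under $\P_0$. For fixed $t$, $L_t$ converges in law to
$Z_t$ as $\kappa\to0$. If $\E Z=q$, then both $L_t$ and $L_t^+$ converge in
law to $Z$ as $\kappa\to0$ and $t\to\infty$, at any relative speed.
\end{lemma}

\subsection{Algorithmic interpretation}

Belief propagation iterates (\ref{eq:Cavity}) on the directed edges of $G$,
starting from the value $1$. The message from $i$ to $j$ uses the neighbors
of $i$ other than $j$, and in the last round each vertex uses all of its
neighbors. We threshold the result at $R$ for the metric $\Err$, and at $1$
for $\Psucc$. With $t$ rounds the algorithm is $t$-local and uses
$O(t(N+|E(G)|))$ arithmetic operations. It computes $L_t$ whenever
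$\Ball_t(G,i)$ is a tree.

The passage from the tree to the graph is standard for fixed $\kappa$. We
need an error bound that remains useful as $\kappa\to0$.

\begin{lemma}\label{lemma:Graph}
There is $C=C(b,c)$ such that the following holds for $t\ge1$ and
$N\ge\max(a,2b,1/\kappa)$, with $\Delta=C^t/\sqrt{\kappa N}$. Both metrics of
any $t$-local estimator are within $\Delta$ of their values on the tree.
Further, every estimator, local or not, satisfies
\[
\Err^{(N)}(T)\ge\Err(t;\pl)-\Delta,\qquad
\Psucc^{(N)}(T)\le\Psucc(t;\pl)+\Delta .
\]
\end{lemma}

For fixed $\kappa$, the best limiting performance of local algorithms as
$N\to\infty$ is therefore
\[
\Err(\fr)=\lim_{t\to\infty}\Err(t;\fr),\qquad
\Psucc(\fr)=\lim_{t\to\infty}\Psucc(t;\fr),
\]
and belief propagation approaches it. Let $\Err(\opt)$ and $\Psucc(\opt)$
denote arbitrary limit points, as $N\to\infty$, of the optimal values over
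all estimators. For every $t\ge1$,
\begin{align}
\Err(t;\pl)\le\Err(\opt)\le\Err(\fr)\le\Err(t;\fr)\le 1,\label{eq:Sandwich}
\end{align}
and the first three inequalities hold in reverse for $\Psucc$.

\section{Main results}\label{sec:Results}

\subsection{Exhaustive search}

As a benchmark, we first locate the threshold without computational
constraints. Let $E(Q)$ be the number of edges inside a set $Q$. For
$\delta>0$, exhaustive search returns
\begin{align}
\hS\in\arg\max\big\{E(Q)-(1+\delta)|Q|\;:\;|Q|\le2\kappa N\big\}.
\label{eq:Exhaustive}
\end{align}
This is an estimation version of the broad scan test of \cite{VAC15}.

\begin{proposition}\label{propo:Exhaustive}
Fix $b,c>0$. If $c\le1$ then $\lim_{\kappa\to0}\Err(\opt)=1$. If $c>1$ then
$\limsup_{\kappa\to0}\Err(\opt)<1$, and the estimator (\ref{eq:Exhaustive})
has limiting error less than one for a suitable $\delta=\delta(c)$.
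\end{proposition}

\subsection{Local algorithms}

We first define the limiting performance. Let $\P_*=1-\E\min(Z,1)$. For
$\lambda>\lambda_*(b)$, let $A_1,A_2,\dots$ be i.i.d.\ with the size-biased
law $z\,\prob(Z\in\de z)/q$. Let $\tau$ be independent of them, with
$\prob(\tau\ge j)=(cq)^j$ for integers $j\ge0$. Set
\begin{align}
W=\sum_{j=1}^{\tau}\prod_{i=1}^j\frac1{\theta A_i}\,,\qquad
\Err_*=q+\zeta\,\E\min(W,1).\label{eq:ErrStar}
\end{align}
Since $W=0$ when $\tau=0$, and $q=e^{-c\zeta}$,
\begin{align}
q\le\Err_*\le q(1+c\zeta)=\prob\big(\Poisson(c\zeta)\le1\big)<1.
\label{eq:ErrBound}
\end{align}

\begin{theorem}\label{thm:Main}
Fix any $b,c>0$, and let $\lambda=c^2/b$.
\begin{itemize}
\item[$(a)$] If $\lambda\le\lambda_*(b)$, then local algorithms do not
improve on the empty set:
\[
\lim_{\kappa\to0}\Err(\fr)=1 .
\]
Further, $\Psucc(\fr)\le\P_*<1$ for every $\kappa$, and
$\Psucc(\fr)\to\P_*$ as $\kappa\to0$.
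\item[$(b)$] If $\lambda>\lambda_*(b)$, then local algorithms are
asymptotically optimal among all estimators:
\[
\lim_{\kappa\to0}\Err(\fr)=\lim_{\kappa\to0}\Err(\opt)=\Err_*<1,\qquad
\lim_{\kappa\to0}\Psucc(\fr)=\lim_{\kappa\to0}\Psucc(\opt)=\P_*\ge\zeta .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:Curve}
The function $\lambda_*(b)$ is continuous and nonincreasing, and
$b\lambda_*(b)$ is nondecreasing. There are constants $b_1\in[4/e,e)$ and
$b_2\in[256/e^3,e^5]$ for which (\ref{eq:Regimes}) holds.
\end{theorem}

In view of Proposition \ref{propo:Exhaustive}, the thresholds of local
algorithms and exhaustive search differ if and only if $b>b_1$. By
(\ref{eq:ErrBound}), these are also exactly the degrees at which the limiting
local error jumps at the threshold. For $b\ge e^5$ and $\lambda>1/e$ we have
$c>e^2$, and (\ref{eq:ErrBound}) gives $\Err_*<0.006$.

For $\lambda\le1/e$, the second moment $\E Z^2$ is the smallest root $x_*$ of
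$x=e^{\lambda x}$; see (\ref{eq:Second}). Part $(a)$ then gives
$\Psucc(\fr)\le\frac12\E|Z-1|\le\frac12\sqrt{x_*-1}$, which recovers the
negative half of \cite[Theorem 1]{Mon15}.\footnote{The bound is printed there
as $(x_*-1)/4$. This expression is of order $\lambda$ for small $\lambda$,
whereas at large $b$ a degree test has success probability of order
$\sqrt\lambda$. The square root is therefore needed. The qualitative
conclusion of \cite{Mon15} is unaffected.} The positive half follows by
letting $b_0\to\infty$ in the next statement.

\begin{corollary}\label{coro:Uniform}
Let $\lambda_0>1/e$, $b_0\ge e^5$ and $c_0=\sqrt{\lambda_0b_0}$. Then
\[
\limsup_{\kappa\to0}\;\sup_{b\ge b_0,\;\lambda\ge\lambda_0}\Err(\fr)
\le2(1+c_0)\,q(c_0).
\]
\end{corollary}

The same threshold governs communities of sublinear size.

\begin{theorem}\label{thm:Sublinear}
Fix $b,c>0$, and let $\kappa=\kappa_N\to0$ with $K=\kappa N\to\infty$.
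\begin{itemize}
\item[$(a)$] If $\lambda\le\lambda_*(b)$, then any sequence of $t_N$-local
estimators with $t_N=o(\log K)$ has $\Err^{(N)}\ge1-o(1)$.
\item[$(b)$] If $\lambda>\lambda_*(b)$, there are constants $d,C$, depending
only on $b,c$, such that the following holds for $K\ge(\log N)^C$. Belief
propagation with $\lceil d\log\log(1/\kappa)\rceil$ rounds achieves
$\Err^{(N)}\to\Err_*$ and $\Psucc^{(N)}\to\P_*$. No sequence of estimators
does asymptotically better in either metric.
\end{itemize}
\end{theorem}

The positive results rest on the following fact about the tree.

\begin{lemma}\label{lemma:Above}
If $\lambda>\lambda_*(b)$, there is $d=d(b,c)>0$ such that, with
$t(\kappa)=\lceil d\log\log(1/\kappa)\rceil$, both $\Err(t(\kappa);\fr)$ and
$\Err(t(\kappa);\pl)$ converge to $\Err_*$ as $\kappa\to0$.
\end{lemma}

\section{Discussion and related work}\label{sec:Related}

\begin{description}
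\item[Local algorithms.] The constant $1/e$ goes back to the hidden clique
algorithm of Deshpande and Montanari \cite{DM15}. The model, the two boundary
conditions and the second moment recursion used here come from \cite{Mon15},
where achievability is proved by a central limit theorem as $b\to\infty$.
Hajek, Wu and Xu \cite{HWX18} proved that $\Err^{(N)}\to0$ is achievable for
$\lambda>1/e$, and that local algorithms have $\Err^{(N)}\ge1-o(1)$ for
$\lambda\le1/e$. They assume $N^{1-o(1)}\le K=o(N)$ and $a/b=O(1)$, which
forces $b=\Omega(\kappa^{-2})$. At fixed $b$ the log-likelihood ratio is not
approximately Gaussian, and Theorem \ref{thm:Curve} shows that the answer can
change. Proving optimality by matching an achievable tree observation with
the plus observation follows Mossel, Neeman and Sly \cite{MNS16}. Lemma
\ref{lemma:Graph} is a quantitative analogue of the couplings in
\cite{MNS15}.

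\item[Low-degree polynomials.] Sohn and Wein \cite{SW25} showed that $1/e$ is
the threshold for low-degree estimation of a planted dense subgraph. Fu and
Sohn \cite{FS26} extended this to hypergraphs and gave a polynomial-time
algorithm. The upper bounds give vanishing error and need diverging degree;
for instance, \cite[Theorem 2.2(b)]{FS26} assumes that $b$ exceeds a power of
$\log N$. The lower bounds stop at $1/e$, so they do not cover the window
$1/e<\lambda\le\lambda_*(b)$.

\item[Detection.] Verzelen and Arias-Castro \cite{VAC15} studied the scaling
with $b,c$ fixed for the problem of testing whether a community is present.
They showed that a scan over subsets succeeds when $c>1$, and Proposition
\ref{propo:Exhaustive} adapts their argument. The curve $c=\sqrt{b/e}$
appears in their lower bound for $b<e$, where $c<1$.

\item[Recursions on trees.] For $X=\log(\theta Z)$, equation (\ref{eq:Z})
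becomes $X=\log\theta-c+\sum_j\log(1+e^{X_j})$. This is a smooth relative of
the Derrida--Retaux recursion \cite{DR14} and of parking on trees
\cite{GP19,ACCH22}, whose transitions are also studied through generating
functions and their singularities. Proposition \ref{propo:Criterion} is in
that spirit. The cone $\cC$ is related to the third-order convex ordering
\cite{DLS98}, and Lemma \ref{lemma:Compare} uses the standard device of
interpolating between two Markov generators.
\end{description}

Several questions remain open. We do not have closed forms for $b_1$, $b_2$,
or for $\lambda_*(b)$ between them, although Appendix \ref{sec:ProofCriterion}
gives finite-depth conditions that certify any strict inequality between $c$
and $c_*(b)$. Also, below the threshold our lower bounds for $c>1$ concern
local algorithms only. We make no claim about general polynomial-time
algorithms in that region.

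\appendix

\section{Proof of the lemmas in Section \ref{sec:Cavity}}

\subsection{Proof of Lemma \ref{lemma:Compare}}

By induction in (\ref{eq:Cavity}), all moments of $L_t$ and $M_t$ are finite.
Functions in $\cC$ grow at most quadratically, so all expectations below are
finite. We prove $(i)$ by induction on $t$. The case $t=0$ is trivial, and we
assume the claim at depth $t$.

\medskip\noindent\emph{From $L_t$ to $M_t$.} For $f\in\cC$ and $k\in[0,1]$,
put $w=1-k+k\ell$ and $f_k(\ell)=w\,f(\ell/w)$. Then
$\E_\pi f(M_t)=\E_0f_\kappa(L_t)$, and
\[
f_k''(\ell)=(1-k)^2\,w^{-3}f''(\ell/w).
\]
Both $w$ and $\ell/w$ are nondecreasing in $\ell$, so $f_\kappa\in\cC$. The
function $k\mapsto\E_0f_k(L_t')$ is convex, because $w\mapsto wf(\ell/w)$ is
convex. By Jensen's inequality it is at least $f(1)$, which is its value at
$k=1$. It is therefore nonincreasing, and
\begin{align}
\E_{\pi'}f(M'_t)=\E_0f_{\kappa'}(L'_t)\le\E_0f_\kappa(L_t')
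\le\E_0f_\kappa(L_t)=\E_\pi f(M_t).\label{eq:MOrder}
\end{align}

\noindent\emph{From $M_t$ to $L_{t+1}$.} Let $M$ have the law of $M_t$ under
$\pi$, so that $\E M=1$. Let
$X_r=e^{-cr}\prod_{j\le\Pi(r)}(1+\theta M^{(j)})$, where $\Pi$ is a Poisson
process of rate $b$ and the $M^{(j)}$ are independent copies of $M$. Define
$M'$ and an independent process $X'_r$ from the primed parameters. Then $X_1$
and $X'_1$ have the laws of $L_{t+1}$ and $L'_{t+1}$. Since $b\theta\,\E M=c$,
the generator of $X$ maps $f$ to $x\mapsto b\,\E\varphi_x(\theta M)$, where
\[
\varphi_x(y)=f(x+xy)-f(x)-xyf'(x)=x^2y^2\int_0^1(1-v)f''(x+vxy)\,\de v .
\]
Writing $V=X_rX'_{1-r}$, with $M,M'$ independent of $V$, we get
\begin{align}
\frac{\de}{\de r}\,\E f(X_rX'_{1-r})
=\E\big[b\,\varphi_V(\theta M)-b'\varphi_V(\theta'M')\big].\label{eq:Interp}
\end{align}
The function $\varphi_x$ is nonnegative and belongs to $\cC$. The ratio
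$\varphi_x(y)/y$ is nondecreasing by convexity, and $\varphi_x(y)/y^2$ is
nonincreasing by the integral formula. It follows that
\[
b'\varphi_x(\theta'm)\le b\,\varphi_x(\theta m)\qquad\mbox{for all }m\ge0 .
\]
Indeed, if $\theta'\le\theta$ we use the first monotonicity with $b=c/\theta$
and $c'\le c$. If $\theta'\ge\theta$ we use the second with
$b=\lambda/\theta^2$ and $\lambda'\le\lambda$. Also
$\E\varphi_x(\theta M')\le\E\varphi_x(\theta M)$ by (\ref{eq:MOrder}). So
(\ref{eq:Interp}) is nonnegative, and integration over $r\in[0,1]$ completes
the induction.

For $(ii)$, replace $\cC$ by the convex $C^2$ functions with bounded
derivative. This class is also preserved by $f\mapsto f_\kappa$ and
$f\mapsto\varphi_x$. The last display is now an identity, so the same proof
applies. A convex Lipschitz function is a uniform limit of such functions.
\qed

\subsection{Proof of Lemma \ref{lemma:Weak}}

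Let $\underline Z_t$ solve (\ref{eq:Z}) on the same tree as $Z_t$, but with
$\underline Z_0=0$. The measures $\pi$ and $\P_0$ differ by at most $\kappa$
in total variation, and $M_0^+=0$ under $\P_0$. Induction in
(\ref{eq:Cavity}) shows that, for fixed $t\ge1$, $L_t$ converges in law to
$Z_t$ and $L_t^+$ to $\underline Z_t$.

The sequence $\underline Z_t$ is nondecreasing, and $\underline Z_t\le Z_t$.
Its means obey $\E\underline Z_{t+1}=e^{-c(1-\E\underline Z_t)}$, so they
increase to $q$. If $\E Z=q$, it follows that $\underline Z_t\uparrow Z$
almost surely.

For a likelihood ratio $L$ and $r>0$, the quantity $\E_0\min(L,r)$ is the
minimum of $\P_1(T=0)+r\P_0(T=1)$ over tests $T$. If $t\ge t_0\ge1$, the plus
observation of depth $t$ can be simulated from that of depth $t_0$. Hence
\[
\E_0\min(L_{t_0}^+,r)\le\E_0\min(L_t^+,r)\le\E_0\min(L_t,r)
\le\E_0\min(L_{t_0},r).
\]
Let $\kappa\to0$ and $t\to\infty$, and then $t_0\to\infty$. Both middle terms
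converge to $\E\min(Z,r)$. These are concave functions of $r$, whose right
derivatives are the tail probabilities. Convergence in law follows. \qed

\subsection{Proof of Lemma \ref{lemma:Graph}}

Put $K=\kappa N\ge1$ and $D=\big||S|-K\big|$. Given all the labels, consider a
tree with root label $x_i$. Let $n$ count its vertices up to depth $t$, and
$n_1$ those of label $1$. The mean offspring matrix maps the vector of
expected counts $(1-\kappa,\kappa)$ to
$((1-\kappa)b,\kappa(b+c))\le(b+c)(1-\kappa,\kappa)$. Hence
$\E n_1\le\kappa C^t$. Also $\E_yn\le C^t$ for $y=0,1$. By the Mecke formula
for Poisson processes, size-biasing by a vertex of label $1$ produces a path
of at most $t+1$ vertices, each carrying an independent ordinary tree. Thus
$\E[nn_1]\le(t+1)\,\E n_1\max_y\E_yn\le\kappa C^t$, and likewise
$\E n^2\le C^t$.

Explore $\Ball_t(G,i)$ and the tree together, breadth first. Let $a_v=a$ if
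$x_v=1$, and $a_v=b$ otherwise. Suppose that the explorations agree until $v$
is processed, at which time $n'\le n$ vertices have been discovered. In $G$,
the numbers of new neighbors of $v$ of each label are independent binomials
with success probability at most $a_v/N$. Their numbers of trials differ from
$(1-\kappa)N$ and $\kappa N$ by at most $D+n'$. The total variation distance
between $\Binom(k,p)$ and $\Poisson(kp)$ is at most $p$ \cite{BH84}, and that
between two Poisson laws is at most the difference of their means. An
additional edge from $v$ to a discovered vertex has probability at most
$n'a_v/N$; for $v$ at depth $t$, only this needs checking. So the coupling
fails at $v$ with conditional probability at most $3a_v(1+D+n')/N$.

Given $x_i$, the variable $D$ is independent of the tree and has mean at most
$1+\sqrt K$. The labeled ball therefore differs from the tree with
probability at most
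\begin{align}
\frac3N\,\E\Big[(1+D+n)\Big(bn+\frac{c\,n_1}\kappa\Big)\Big]
\le\frac{C^t\sqrt K}{N}=\frac{\kappa C^t}{\sqrt K}\,.\label{eq:Fail}
\end{align}
Dividing by $\kappa$ proves the first claim.

Now condition on the labeled ball, and let $k$ be the number of vertices of
$S$ at distance less than $t$ from $i$. The labels outside the ball are
i.i.d.\ Bernoulli$(\kappa')$, where
\[
\frac{\kappa'}{1-\kappa'}=\frac{\kappa}{1-\kappa}
\Big(\frac{1-a/N}{1-b/N}\Big)^k,\qquad\mbox{so that}\qquad
0\le\kappa-\kappa'\le\frac{2ck}N\,.
\]
By Pinsker's inequality, replacing them by i.i.d.\ Bernoulli$(\kappa)$ labels
costs at most $(\kappa-\kappa')\sqrt{N/\kappa}\le2ck/\sqrt K$ in total
variation. When the coupling succeeds we have $k\le n_1$, so the average cost
is again at most $\kappa C^t/\sqrt K$. After this replacement, the rest of
$G$ is generated from the unlabeled ball, the labels at distance exactly $t$,
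and independent randomness. The vertex names are uniformly random by
exchangeability. Hence any $T_i(G)$ can be simulated from the plus
observation, except with probability $\kappa C^t/\sqrt K$. This proves the
second claim. \qed

\section{Proof of Proposition \ref{propo:Criterion}}
\label{sec:ProofCriterion}

Taking moments in (\ref{eq:Z}) gives
\begin{align}
u_{t+1}(s)=b\theta^s\exp\big\{-cs-b+b\,\E(1+\theta Z_t)^s\big\}.
\label{eq:Moment}
\end{align}
Since $u_t(1)=c$, the cases $s=2,3$ close:
\begin{align}
u_{t+1}(2)&=\lambda\,e^{u_t(2)}, & u_0(2)&=\lambda,\label{eq:Second}\\
u_{t+1}(3)&=\lambda\theta\,e^{3u_t(2)+u_t(3)}, & u_0(3)&=\lambda\theta.
\label{eq:Third}
\end{align}
By (\ref{eq:Second}), $u(2)=\infty$ for $\lambda>1/e$. For $\lambda\le1/e$,
$u(2)$ is the smallest root of $u=\lambda e^u$. This root is at most $1$, and
equals $1$ when $\lambda=1/e$.

\subsection{The moment criterion}

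Passing to the limit in (\ref{eq:Z}) gives
$Z=e^{-c}\prod_j(1+\theta Z^{(j)})$, a product over $\Poisson(b)$ independent
copies of $Z$. Hence $\E Z=e^{-c(1-\E Z)}$. Since $\E Z\le1$, we have
$\E Z\in\{q,1\}$. We now show that
\begin{align}
\E Z=1\quad\Longleftrightarrow\quad\Gamma(b,c)\le1.\label{eq:Iff}
\end{align}

Suppose that $u(s)\le1$ for some $s\in[1,2]$. If $s=1$, then $c\le1$ and
$q=1$. If $s>1$, the martingale is bounded in $L^s$. In both cases $\E Z=1$.

Conversely, suppose that $\E Z=1$, and put
$Y=\theta Z\ge y_0=\theta e^{-c}$. The martingale is uniformly integrable, so
$u(s)=b\,\E Y^s$ for $s\ge1$. Let
\[
\sigma=\sup\{s:\E Y^s<\infty\}\in[1,\infty].
\]
The formula $u(s)=b\,\E Y^s$ defines an analytic function on
${\rm Re}\,s<\sigma$. On this half-plane, the fixed point equation for $Z$
gives
\begin{align}
u(s)\,e^{-u(s)}=H(s),\qquad
H(s)=b\theta^s\exp\big\{-cs-b+b\,\E[(1+Y)^s-Y^s]\big\}.\label{eq:H}
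\end{align}
The key point is that $H$ involves one moment fewer than $u$. For $y\ge y_0$
we have $|(1+y)^s-y^s|=O(y^{{\rm Re}\,s-1})$, locally uniformly in $s$. So
$H$ is analytic on the larger half-plane ${\rm Re}\,s<\sigma+1$. We claim
that
\begin{align}
\sigma<\infty\qquad\mbox{and}\qquad u(\sigma)=1.\label{eq:Abscissa}
\end{align}

If $\sigma=\infty$, then (\ref{eq:H}) gives $H(s)\le1/e$ for all real $s$.
But $(1+Y)^s-Y^s\ge(1+y_0)^{s-1}$ for $s\ge1$, so $H(s)\to\infty$ as
$s\to\infty$. Thus $\sigma<\infty$.

As $s\uparrow\sigma$, we have $u(s)\to u(\sigma)\in(0,\infty]$. Since
$H(\sigma)>0$, equation (\ref{eq:H}) forces $u(\sigma)<\infty$. Suppose that
$u(\sigma)\ne1$. Then $w\mapsto we^{-w}$ has an analytic local inverse $\psi$
with $\psi(H(\sigma))=u(\sigma)$, and $u(s)=\psi(H(s))$ for real $s$ slightly
below $\sigma$. So $u$ continues analytically to a disc around $\sigma$. This
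contradicts the Pringsheim--Landau theorem: the Laplace transform of a
positive measure on a half-line is singular at its abscissa of convergence
\cite[Chapter II, \S5]{Wid41}. Here the measure is the law of $\log Y$, which
is supported on $[\log y_0,\infty)$. This proves (\ref{eq:Abscissa}).

If $\sigma\le2$, then $\Gamma\le u(\sigma)=1$. If $\sigma>2$, then $u(2)$ is
finite, and hence at most $1$ by (\ref{eq:Second}). This proves
(\ref{eq:Iff}).

\subsection{The critical equation}

Apply Lemma \ref{lemma:Compare}$(i)$ to $(\ell+\eps)^s$ and let $\eps\to0$.
This shows that
\begin{align}
\mbox{for $s\in[1,2]$, $\;\E Z_t^s$ is nondecreasing in each of the
coordinates $(c,\lambda)$.}\label{eq:Mono}
\end{align}
Fix $b$. Since $u_t(s)=c\,\theta^{s-1}\E Z_t^s$, the ratio $\Gamma(b,c)/c$ is
nondecreasing in $c$. Also $\min(c,\lambda)\le\Gamma\le c$, because
$\E Z_t^s\ge1$. So $\Gamma$ is strictly increasing in $c$, and
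$c_*=\sup\{c:\Gamma(b,c)\le1\}$ lies in $[1,\infty)$. It remains to show
that $\Gamma(b,c_*)=1$.

Each $u_t(s)$ is jointly continuous in $(c,s)$, by dominated convergence on
the $\Poisson(b)$ tree. The sets $\{s\in[1,2]:u_t(s)\le1\}$ are compact and
nested. Therefore
\begin{align}
\Gamma>1\quad\Longleftrightarrow\quad
\min_{1\le s\le2}u_t(s)>1\ \mbox{ for some }t.\label{eq:CertUp}
\end{align}
This condition is open in $c$, so $\Gamma(b,c_*)\le1$.

Next, (\ref{eq:Moment}) gives
\[
\log u_{t+1}(s)-u_t(s)=\log(b\theta^s)-cs-b
+b\,\E\big[(1+\theta Z_t)^s-(\theta Z_t)^s\big].
\]
For $s\in[1,2]$ the function $(1+y)^s-y^s$ is concave. As $Z_t$ is a
martingale, the left side is nonincreasing in $t$. Suppose that, for some $t$
and some $s\in[1,2]$,
\begin{align}
u_t(s)<1\qquad\mbox{and}\qquad\log u_{t+1}(s)-u_t(s)<-1.\label{eq:CertDown}
\end{align}
By induction, $u_{r+1}(s)\le e^{u_r(s)-1}\le1$ for all $r\ge t$, so
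$\Gamma\le1$. On the other hand, if $u(s)<1$ then $\log u(s)-u(s)<-1$, and
(\ref{eq:CertDown}) holds for large $t$. Condition (\ref{eq:CertDown}) is
open in $c$. Hence $\Gamma(b,c_*)<1$ would imply $\Gamma(b,c)\le1$ for some
$c>c_*$, which is impossible. \qed

\section{Proof of Proposition \ref{propo:Exhaustive}}

If $c\le1$ then $\E Z=q=1$. By (\ref{eq:Sandwich}) and Lemma
\ref{lemma:Weak}, $\liminf_{\kappa\to0}\Err(\opt)\ge\E\min(Z,r)$ for every
$r$. Letting $r\to\infty$ proves the first claim.

Let $c>1$ and $K=\kappa N$. The statements below hold with high probability
as $N\to\infty$ with $\kappa$ fixed. The largest component of an
Erd\H os--R\'enyi graph $G(m,c/m)$ has $(\zeta+o(1))m$ vertices and
$(c\zeta(1+q)/2+o(1))m$ edges; see \cite[Lemma 5]{VAC15}. We have
$c(1+q)>2$, because $c=\log(1/q)/(1-q)$. Choose $\delta\in(0,1/2]$ with
$c(1+q)/2\ge1+3\delta$. Since $|S|=K+o(N)$ and $a/N\ge c/|S|$, the maximum in
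(\ref{eq:Exhaustive}) is at least $\delta\zeta K$.

Fix $\eps\in(0,\delta\zeta/4]$. For $U\subseteq S^c$, let
$E'(U)=E(S\cup U)-E(S)$. Given $S$ with $|S|\le2K$, and $|U|=k\le2K$, this is
binomial with mean at most $4\kappa bk$. For $k\ge\eps K$, the probability
that some such $U$ has $E'(U)\ge(1+\delta)k$ is at most
\[
\Big(\frac e{\eps\kappa}\Big)^k(4e\kappa b)^{(1+\delta)k}\le2^{-k},
\]
once $\kappa$ is small. Thus $E'(U)<(1+\delta)|U|$ whenever
$\eps K\le|U|\le2K$. It follows that $|\hS\setminus S|<\eps K$, since
otherwise deleting $\hS\setminus S$ would increase the objective. Enlarging
$\hS\setminus S$ to size $\lceil\eps K\rceil$ also gives
$E'(\hS\setminus S)\le2\eps K$. Hence $E(\hS\cap S)\ge\delta\zeta K/2$.

The subgraph induced by $S$ has limiting mean degree $\kappa a\le b+c$. By
Chebyshev's inequality, the sum of its squared degrees is at most $CK$. The
Cauchy--Schwarz inequality now gives $|\hS\cap S|\ge\delta'K$, with
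$\delta'=\delta^2\zeta^2/(4C)$ independent of $\eps$ and $\kappa$. Taking
$\eps\le\delta'/2$, we get $|\hS\triangle S|\le(1-\delta'/2+o(1))K$. Since
$|\hS\triangle S|/K\le1/\kappa$ always, the same bound holds in expectation.
\qed

\section{Proof of Theorem \ref{thm:Main}}

\subsection{Proof of Lemma \ref{lemma:Above}}

By Proposition \ref{propo:Criterion}, $\E Z=q<1$. Under $\P_1$, a mass
$\zeta$ of the likelihood ratio therefore escapes to infinity. We first show
that it reaches the scale $1/\kappa$, and then identify its law on that
scale.

\medskip\noindent{\bf Step 1: amplification.} Let $\cA$ be an event
determined by the free observation of depth $t$. Let $\cA^{[k]}$ be the event,
of depth $t+k$, that at least two vertices of generation $k$ have subtrees in
$\cA$. Let $N_k$ and $N_k'$ be the sizes of generation $k$ in $\Poisson(c)$
and $\Poisson(b)$ branching processes. Considering only descendants through
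planted children,
\begin{align}
\P_1(\cA^{[k]})\ge\prob\big(\Binom(N_k,\P_1(\cA))\ge2\big).\label{eq:Amp1}
\end{align}
Under $\P_0$, a label $1$ occurs in the first $k$ generations with
probability at most $\kappa(b+\dots+b^k)$. If none occurs, the subtrees at
generation $k$ are independent with law $\P_0$. A union bound over pairs gives
\begin{align}
\P_0(\cA^{[k]})\le B_k\big(\kappa+\P_0(\cA)^2\big),\qquad
B_k=\max\big\{1,\;b+\dots+b^k,\;\E(N'_k)^2\big\}.\label{eq:Amp0}
\end{align}
We have $N_k\to\infty$ with probability $\zeta$. So for each $\eps>0$ there
is $k(\eps)\ge1$ such that $\P_1(\cA)\ge\zeta/2$ implies
$\P_1(\cA^{[k(\eps)]})\ge\zeta-\eps$. Put $k=k(\zeta/2)$ and $B=B_k$.

At $\kappa=0$, Markov's inequality gives $\P_0(Z_t\ge8B)\le1/(8B)$, while
\[
\liminf_{t\to\infty}\P_1(Z_t\ge8B)
=1-\limsup_{t\to\infty}\E[Z_t;Z_t<8B]\ge1-\E Z=\zeta .
\]
Fix a large $t_0$ and let $\cA_0=\{Z_{t_0}\ge8B\}$, regarded as a set of
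trees. At fixed depth, both tree laws are continuous in total variation at
$\kappa=0$. Hence, for all small $\kappa$, $\P_0(\cA_0)\le1/(4B)$ and
$\P_1(\cA_0)\ge\zeta/2$.

Define $\cA_{j+1}=\cA_j^{[k]}$ and $\alpha_j=2B\,\P_0(\cA_j)$. Then
$\P_1(\cA_j)\ge\zeta/2$ for all $j$, and (\ref{eq:Amp0}) gives
$\alpha_{j+1}\le\max(4B^2\kappa,\alpha_j^2)$. When $4B^2\kappa\le1$, it
follows that $\alpha_j\le\max(4B^2\kappa,2^{-2^j})$. For
$j=\lceil\log_2\log_2(1/\kappa)\rceil$ we obtain $\P_0(\cA_j)\le2B\kappa$.
The event $\cA=\cA_j^{[k(\eps)]}$ then satisfies
\[
\P_1(\cA)\ge\zeta-\eps,\qquad\P_0(\cA)\le C_\eps\kappa,
\]
with $C_\eps$ independent of $\kappa$. Its depth is at most
$2k\log\log(1/\kappa)$ for small $\kappa$.

Let $L$ be the free or plus likelihood ratio at any depth at least
$2k\log\log(1/\kappa)$. Then
$\P_1(\cA,\ \kappa L<\delta)\le(\delta/\kappa)\P_0(\cA)\le\delta C_\eps$.
As $\eps$ is arbitrary,
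\begin{align}
\lim_{\delta\to0}\;\liminf_{\kappa\to0}\;\P_1(\kappa L\ge\delta)\ge\zeta .
\label{eq:Scale}
\end{align}
We take $d=3k$, so that (\ref{eq:Scale}) applies at depth $t(\kappa)-j$ for
every fixed $j$.

\medskip\noindent{\bf Step 2: limits of the posterior.} The rest of the proof
is the same for the free and plus observations. Take any sequence
$\kappa\to0$. Pass to a subsequence along which, for each $j\ge0$, the
$\P_1$-law of $(M,\kappa M)$ at depth $t(\kappa)-j$ converges on the compact
space $[0,\infty]\times[0,1]$. Let $(\overline M_j,m_j)$ have the limit law.

For continuous $g$ with compact support in $[0,\infty)$, Lemma
\ref{lemma:Weak} gives $\E_1g(L)=\E_0[Lg(L)]\to\E[Zg(Z)]$. The map
$\ell\mapsto\ell/(1-\kappa+\kappa\ell)$ converges uniformly to the identity
on the compactified half-line. Hence $\overline M_j$ has law
\begin{align}
z\,\prob(Z\in\de z)+\zeta\,\delta_\infty .\label{eq:Nu}
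\end{align}
Clearly $m_j=0$ when $\overline M_j<\infty$. By (\ref{eq:Scale}),
$\prob(m_j>0)\ge\zeta$. So $m_j>0$ almost surely when
$\overline M_j=\infty$. Let $W_j$ have the law of $(1-m_j)/m_j$ conditional
on $\overline M_j=\infty$. It is almost surely finite.

\medskip\noindent{\bf Step 3: identification.} Under $\P_1$, the product
(\ref{eq:Cavity}) for depth $t(\kappa)-j$ has $\Poisson(b)$ inputs with law
$\pi$ and $\Poisson(c)$ inputs with law $\P_1$, all independent. By
Skorokhod's representation we may assume that they converge almost surely.
The former converge to copies of $Z$, and the latter to copies of
$(\overline M_{j+1},m_{j+1})$.

Let $J\sim\Poisson(c\zeta)$ count the inputs with infinite limit. Let $A$ be
$e^{-c}$ times the product of the remaining limiting factors. By Poisson
thinning, $A$ is independent of $J$ and of the values of $m_{j+1}$ attached
to those $J$ inputs. The posterior odds at the root are $L/R$. There are
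three cases.
\begin{itemize}
\item If $J=0$, then $L\to A$. This is the only case with a finite limit, so
(\ref{eq:Nu}) shows that $A$ has law $z\,\prob(Z\in\de z)/q$.
\item If $J=1$, then $L/R\to\theta A\,m_{j+1}$, where $m_{j+1}>0$ belongs to
the single infinite input.
\item If $J\ge2$, then two factors are of order $1/\kappa$, so
$L/R\to\infty$.
\end{itemize}
We have $\prob(J=1\,|\,J\ge1)=c\zeta e^{-c\zeta}/\zeta=cq$. Therefore $W_j$
equals $0$ with probability $1-cq$, and is otherwise distributed as
$(1+W_{j+1})/(\theta A)$, with $A$ independent of $W_{j+1}$. Iterating $r$
times couples $W_0$ with the variable $W$ of (\ref{eq:ErrStar}), except with
probability $(cq)^r$. Since $cq<1$, $W_0$ has the law of $W$.

Finally, with $m=\kappa M$ we have
\[
\E_0\min(L,R)=\E_1\min(1,R/L)=\E_1\min\Big(1,\frac{1-m}m\Big).
\]
The last integrand extends continuously to $m\in[0,1]$, with value $1$ at
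$m=0$. So the expectation converges to $q+\zeta\,\E\min(W,1)$. This limit
does not depend on the subsequence. \qed

\subsection{Proof of Theorem \ref{thm:Main}.$(a)$}

Apply Lemma \ref{lemma:Compare}$(ii)$ with $f(\ell)=-\min(\ell,r)$, comparing
$0$ and $\kappa$. Since $\min(Z_t,r)$ is a bounded supermartingale, for all
$t$, $\kappa$ and $r>0$ we get
\begin{align}
\E_0\min(L_t,r)\ge\E\min(Z_t,r)\ge\E\min(Z,r).\label{eq:Lower}
\end{align}
Take $r=R$. By Proposition \ref{propo:Criterion},
$1\ge\Err(\fr)\ge\E\min(Z,R)\to\E Z=1$ as $\kappa\to0$. Taking $r=1$ gives
$\Psucc(\fr)\le\P_*$, and $\P_*<1$ because $Z\ge e^{-c}$. Finally, Lemma
\ref{lemma:Weak} gives
$\liminf_{\kappa\to0}\Psucc(\fr)\ge1-\E\min(Z_t,1)$ for each $t$. The right
side tends to $\P_*$ as $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:Main}.$(b)$}

Use (\ref{eq:Sandwich}) with $t=t(\kappa)$. By Lemma \ref{lemma:Above}, the
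free and plus errors both tend to $\Err_*$. By Proposition
\ref{propo:Criterion}, Lemma \ref{lemma:Weak} and (\ref{eq:TreeRisk}), the
free and plus success probabilities both tend to $\P_*\ge1-\E Z=\zeta$. \qed

\section{Proof of Theorem \ref{thm:Curve}}

\subsection{Shape of the threshold}

By (\ref{eq:Gamma}) and (\ref{eq:Mono}), $\Gamma$ is nondecreasing in each of
the coordinates $(c,\lambda)$. Increasing $b$ at fixed $c$ decreases
$\lambda$, so $c_*(b)$ is nondecreasing. Decreasing $b$ at fixed $\lambda$
decreases $c$, so $\lambda_*(b)$ is nonincreasing. Since
$c_*(b)^2=b\lambda_*(b)$, these two monotonicities imply continuity.

The exponents $s=1$ and $s=2$ give $\lambda_*(b)\ge\max(1/b,1/e)$. Put
\[
b_1=\sup\{b:c_*(b)=1\},\qquad b_2=\inf\{b:\lambda_*(b)=1/e\}.
\]
It remains to bound these constants; (\ref{eq:Regimes}) then follows from
monotonicity and continuity.

\subsection{Upper bounds on $b_1$ and $b_2$}

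Take $b=e$ and $c=1$, so that $\lambda=1/e$ and $u(1)=u(2)=1$. Here
$u(s)=b\,\E Y^s$ with $Y=\theta Z$. This is strictly convex on $[1,2]$,
because $Y$ is not identically $1$. Hence $\Gamma<1$ and $c_*(e)>1$. By
continuity, $b_1<e$.

Take $b\ge e^5$ and $\lambda=1/e$, so that $\theta=(eb)^{-1/2}\le e^{-3}$.
Since $u_t(2)\le1$, equation (\ref{eq:Third}) gives
$u_{t+1}(3)\le e^{u_t(3)-1}$. By induction, $u(3)\le1=u(2)$. Convexity now
forces $u(s)\ge1$ on $[1,2]$, so $\Gamma=1$. By Proposition
\ref{propo:Criterion}, $\lambda_*(b)=1/e$. Hence $b_2\le e^5$.

\subsection{Lower bounds on $b_1$ and $b_2$}

Both bounds follow from one inequality. Suppose that $\E Z=1$ and that, for
some $s\in\{1,2\}$,
\begin{align}
u(s)=1,\qquad\mu=b\,\E[Y^s\log Y]\le0.\label{eq:Hyp}
\end{align}
By monotone convergence of difference quotients, $\mu$ is the left derivative
of $r\mapsto b\,\E Y^r$ at $r=s$. Let $\widetilde\E$ denote expectation under
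the probability measure $bY^s\,\de\prob$, so that $\mu=\widetilde\E\log Y$.
Differentiate the identity
\[
\log(b\,\E Y^r)=\log(b\theta^r)-cr-b+b\,\E(1+Y)^r
\]
from the left at $r=s$. Using $c=b\,\E Y$, we get
\[
\mu=\log\theta+\widetilde\E\,g_s(Y),\qquad
g_s(y)=\frac{(1+y)^s\log(1+y)-y}{y^s}\,.
\]
Taylor's formula gives
\[
g_1(y)=\int_0^1\log(1+vy)\,\de v,\qquad
g_2(y)=\frac32+2\int_0^1(1-v)\log(1+vy)\,\de v .
\]
In both cases $x\mapsto g_s(e^x)$ is convex, with slope less than $1$. By
Jensen's inequality and $\mu\le0$,
\begin{align}
\log\theta\le\mu-g_s(e^\mu)\le-g_s(1)=1-2^s\log2 .\label{eq:Jensen}
\end{align}

Suppose that $c_*(b)>1$, and take $c=1$. Then $\Gamma<1=u(1)$, so convexity
gives (\ref{eq:Hyp}) with $s=1$. By (\ref{eq:Jensen}), $1/b=\theta\le e/4$.
Hence $b_1\ge4/e$.

Suppose that $\lambda_*(b)=1/e$, and take $\lambda=1/e$. Then
$u(r)\ge1=u(2)$ on $[1,2]$, which gives (\ref{eq:Hyp}) with $s=2$. By
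(\ref{eq:Jensen}), $(eb)^{-1/2}=\theta\le e/16$. Hence $b_2\ge256/e^3$. \qed

\section{Proof of Corollary \ref{coro:Uniform} and Theorem
\ref{thm:Sublinear}}

For the corollary, let $h(\ell)=\ell R/(\ell+R)$. Then $-h\in\cC$, and
$h(\ell)\le\min(\ell,R)\le2h(\ell)$. If $b\ge b_0$ and
$\lambda\ge\lambda_0$, then $c\ge c_0$. By Lemma \ref{lemma:Compare}$(i)$,
the value of $\Err(t;\fr)$ at $(\kappa,c,\lambda)$ is at most twice its value
at $(\kappa,c_0,\lambda_0)$. Let $t\to\infty$ and then $\kappa\to0$, and
apply Theorems \ref{thm:Main}.$(b)$ and \ref{thm:Curve} with the bound
(\ref{eq:ErrBound}). \qed

\medskip

For Theorem \ref{thm:Sublinear}.$(a)$, the assumption $t_N=o(\log K)$ gives
$\Delta\to0$ in Lemma \ref{lemma:Graph}. By (\ref{eq:Lower}),
$\Err^{(N)}\ge\E\min(Z,R)-\Delta=1-o(1)$.

For part $(b)$, take $t=t(\kappa)$ from Lemma \ref{lemma:Above}. Since
$1/\kappa\le N$, the factor $C^t$ in Lemma \ref{lemma:Graph} is bounded by a
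fixed power of $\log N$. So $\Delta\to0$ if $K$ exceeds a sufficiently large
power of $\log N$. The performance of belief propagation is then that of the
free observation up to $o(1)$, and no estimator beats the plus observation by
more than $o(1)$. By Lemmas \ref{lemma:Weak} and \ref{lemma:Above}, both
observations have the limits $\Err_*$ and $\P_*$. \qed

\begin{thebibliography}{ACCH22}

\bibitem[ACCH22]{ACCH22} D.~Aldous, A.~Contat, N.~Curien and O.~H\'enard,
\emph{Parking on the infinite binary tree}, arXiv:2205.15932 (2022).

\bibitem[BH84]{BH84} A.~D.~Barbour and P.~Hall, \emph{On the rate of Poisson
convergence}, Math. Proc. Cambridge Philos. Soc. \textbf{95} (1984).

\bibitem[DLS98]{DLS98} M.~Denuit, C.~Lef\`evre and M.~Shaked, \emph{The
$s$-convex orders among real random variables, with applications}, Math.
Inequal. Appl. \textbf{1} (1998).

\bibitem[DM15]{DM15} Y.~Deshpande and A.~Montanari, \emph{Finding hidden
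cliques of size $\sqrt{N/e}$ in nearly linear time}, Found. Comput. Math.
\textbf{15} (2015).

\bibitem[DR14]{DR14} B.~Derrida and M.~Retaux, \emph{The depinning transition
in presence of disorder: a toy model}, J. Stat. Phys. \textbf{156} (2014).

\bibitem[FS26]{FS26} D.~Fu and Y.~Sohn, \emph{Low-degree estimation
thresholds in planted hypergraphs and tensor PCA}, arXiv:2605.30113 (2026).

\bibitem[GP19]{GP19} C.~Goldschmidt and M.~Przykucki, \emph{Parking on a
random tree}, Combin. Probab. Comput. \textbf{28} (2019).

\bibitem[HWX18]{HWX18} B.~Hajek, Y.~Wu and J.~Xu, \emph{Recovering a hidden
community beyond the Kesten--Stigum threshold in $O(|E|\log^*|V|)$ time},
J. Appl. Probab. \textbf{55} (2018); arXiv:1510.02786.

\bibitem[MNS15]{MNS15} E.~Mossel, J.~Neeman and A.~Sly, \emph{Reconstruction
and estimation in the planted partition model}, Probab. Theory Related Fields
\textbf{162} (2015).

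\bibitem[MNS16]{MNS16} E.~Mossel, J.~Neeman and A.~Sly, \emph{Belief
propagation, robust reconstruction and optimal recovery of block models},
Ann. Appl. Probab. \textbf{26} (2016).

\bibitem[Mon15]{Mon15} A.~Montanari, \emph{Finding one community in a sparse
graph}, J. Stat. Phys. \textbf{161} (2015); arXiv:1502.05680.

\bibitem[SW25]{SW25} Y.~Sohn and A.~S.~Wein, \emph{Sharp phase transitions in
estimation with low-degree polynomials}, arXiv:2502.14407 (2025).

\bibitem[VAC15]{VAC15} N.~Verzelen and E.~Arias-Castro, \emph{Community
detection in sparse random networks}, Ann. Appl. Probab. \textbf{25} (2015);
arXiv:1308.2955.

\bibitem[Wid41]{Wid41} D.~V.~Widder, \emph{The Laplace Transform}, Princeton
University Press, 1941.

\end{thebibliography}

\end{document}
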